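# THE PRICE OF AN HOURGLASS: WHERE TO SHARE LAYERS IN DEEP LINEAR MULTI-TASK NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Hourglass architecture shares one intermediate block between tasks and keeps the shallow and deep layers private. Should the shared layers form one block at all? We answer this question for deep linear networks of constant width with at least two private layers. Patterns with the same depth and number of shared layers are compared by their representation cost, the least squared weight norm that realizes all tasks. We first compute the cost of the hourglass in closed form. We then prove that a pattern with private first and last layers is never costlier than another pattern if and only if its lengths of consecutive shared layers are majorized by those of the other. The hourglass is therefore the cheapest placement of a single block, yet the costliest pattern with private ends. Finally, if a fraction $\theta$ of the layers is shared, the hourglass costs at most $e^{\theta}(1-\theta)^{1-\theta}$ times as much as any other pattern. No smaller constant holds for all depths, widths and numbers of tasks. In contrast, sharing the first or last layers can lose a factor $T^{\theta}$ on $T$ tasks. The proofs use the convexity of Horn's cone and a one-parameter extension of Carleman's inequality.

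## 1 INTRODUCTION

A multi-task network must decide which layers its tasks have in common. The classical choice is a shared trunk followed by private heads. Hourglass (Anonymous, 2027) instead uses a decoupled-shared-decoupled backbone for visual understanding and generation, and reports that an intermediate shared stage outperforms a shallow one.

Its ablations move the shared stage and change its length, but always keep it in one piece. However, there are $\binom{L}{k}$ ways to share $k$ of $L$ layers. The design itself hints at these alternatives, since its intermediate stage mixes shared query-key maps with private value maps. This motivates our question: **what is lost by sharing one contiguous block?**

Contiguity matters even for linear maps. Let $D=\mathrm{diag}(2,1)$, and let $J$ swap the two coordinates. Two adjacent shared copies of $D$ offer every task the singular values $(4,1)$. With a private layer between them, one task can use $D^2$ while another uses $DJD$, whose singular values are $(2,2)$. The private layers $I$ and $J$ have the same norm. Thus interleaving lets each task reshape the shared spectrum at no extra cost.

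We quantify this effect in deep linear networks through the representation cost, which is the regularizer that weight decay induces on the end-to-end maps. For $k\ge1$ shared and $p=L-k\ge2$ private layers, we obtain the following results.

- **An exact cost.** The hourglass penalizes a mixed quasi-norm of the tasks' ordered singular values (Theorem 1). For least squares with whitened inputs, it follows that adding tasks does not worsen any task's fit at the global optimum, up to ties between optima (Corollary 1).
- **A complete comparison.** Patterns with private ends are ordered exactly by majorization of their shared run lengths. Two tasks suffice to witness every failure of this order (Theorem 2).
- **A sharp price.** With $\theta=k/L$, the hourglass is within a factor $e^\theta(1-\theta)^{1-\theta}$ of every pattern, and this is the best constant independent of depth, width and task count (Theorem 3). It is below $1.17$ when at most half of the layers are shared.

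## 2 Related Work

### 2.1 Representation Costs and Shared Layers

For one task, a linear network of depth $L$ has cost $L\sum_i\sigma_i(W)^{2/L}$; see Dai et al. (2021) and Ongie & Parhi (2026). With one shared layer and linear heads, the penalty is the trace norm of the stacked tasks (Argyriou et al., 2008). Diagonal and shallow ReLU networks give group-lasso penalties (Lippl & Lindsey, 2024; Shenouda et al., 2024). In these multi-task models the input layer is shared.

Closest in architecture, Saxe et al. (2022) study gated linear networks with domain-specific input and output layers around a shared hidden layer. They reduce gradient flow to scalar equations for mutually diagonalizable data and decoupled initial weights. In contrast, we minimize globally over all weights, allow arbitrary task matrices, and compare arbitrary sharing patterns. Theorem 1 extends the single-task formula. We know of no earlier counterpart of Theorems 2 and 3.

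### 2.2 Spectral and Mean Inequalities

The possible spectra of Hermitian matrices and their sum form a convex cone (Klyachko, 1998; Fulton, 2000). The same cone describes the logarithmic singular values of products. This was proved for complex matrices by Klyachko (2000) and for real matrices by Alekseev et al. (2001). We use these theorems to turn the choice of weights into a convex program.

Carleman (1923) bounds the sum of the running geometric means of a positive sequence by $e$ times its sum; Johansson et al. (2003) survey proofs and extensions. Our Lemma 6 has this inequality as a limiting case. Its passage from a decreasing sequence to an integral follows the idea of Carleson (1954).

## 3 Method

### 3.1 Sharing Patterns and Their Cost

There are $T$ tasks $W=(W_1,\dots,W_T)$. All tasks and layers are real $n\times n$ matrices, and $\sigma_1\ge\dots\ge\sigma_n$ denote singular values. A *pattern* is a set $\mathcal S\subset\{1,\dots,L\}$ of shared layers. Throughout,

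$$k=|\mathcal S|\ge1,\qquad p=L-k\ge2,\qquad \theta=k/L,\qquad \gamma=k/p,$$

and patterns are compared at equal $k$ and $L$. A network realizes $W$ if $W_t=M_{t,L}\cdots M_{t,1}$ for all $t$, where $M_{t,l}=M_l$ for $l\in\mathcal S$. The *representation cost* is the minimum over such networks

$$R_{\mathcal S}(W)=\min\Big\{\sum_{l\in\mathcal S}\|M_l\|_F^2+\sum_{t}\sum_{l\notin\mathcal S}\|M_{t,l}\|_F^2\Big\}.\tag{1}$$

It is attained by compactness. Globally minimizing task losses $\ell_t$ with weight decay $\eta$ is equivalent to minimizing $\sum_t\ell_t(W_t)+\eta R_{\mathcal S}(W)$.

A *run* is a maximal interval of shared layers. The *profile* $\kappa(\mathcal S)=(k_1\ge\dots\ge k_m)$ lists the run lengths. A pattern is *interior* if layers $1$ and $L$ are private. An *hourglass* is an interior pattern with one run.

We write $x\prec y$ if $x$ and $y$ have equal sums and, for every $r$, the $r$ largest entries of $x$ sum to at most those of $y$. Profiles are padded with zeros when compared.

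### 3.2 Reduction to a Convex Program

Let $\mathcal K$ be the set of tuples $(x;a_1,\dots,a_q)$ of nonincreasing vectors in $\mathbb R^n$ for which some Hermitian matrices with spectra $a_1,\dots,a_q$ have a sum with spectrum $x$. For invertible $M$, let $\lambda(M)=(\log\sigma_i(M))_i$. For $s>0$, let

$$E_s(a)=s\sum_{i=1}^n e^{2a_i/s}.$$

For invertible tasks, define

$$\begin{aligned}V_\kappa(W)=\inf\quad&\sum_{j=1}^mE_{k_j}(a_j)+\sum_{t=1}^TE_p(z_t)\\ \text{s.t.}\quad&(\lambda(W_t);a_1,\dots,a_m,z_t)\in\mathcal K\quad\text{for all }t.\end{aligned}\tag{2}$$

Here $a_j$ describes run $j$, and $z_t$ describes all private layers of task $t$ together. Appendix A shows that $R_{\mathcal S}\ge V_{\kappa(\mathcal S)}$, with equality for interior patterns.

## 4 Results

### 4.1 The Cost of an Hourglass

**Theorem 1: Closed Form.** *For every hourglass $\mathcal S$ and all tasks $W$,*

$$R_{\mathcal S}(W)=H(W):=L\sum_{i=1}^n\Big(\sum_{t=1}^T\sigma_i(W_t)^{2/p}\Big)^{p/L}.\tag{3}$$

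The shared block couples the $i$-th singular value of each task to the $i$-th singular values of the others, regardless of their singular vectors. Since $p/L<1$, a mode becomes cheaper for one task when another task uses it. This has a direct consequence for interference.

**Corollary 1: No Interference at the Optimum.** *Let $\eta>0$, and let $W$ globally minimize $\sum_t\|W_t-Y_t\|_F^2+\eta H(W)$ for arbitrary targets $Y_t$. For every nonempty subset $\mathcal A$ of tasks, the same problem restricted to $\mathcal A$ has a global minimizer $W^\circ$ with*

$$\|W_t-Y_t\|_F\le\|W_t^\circ-Y_t\|_F\qquad\text{for all }t\in\mathcal A.$$

Both statements are proved in Appendix A.

### 4.2 Ordering the Placements

**Theorem 2: Majorization Order.** *Let $\mathcal S$ be interior, and let $\mathcal S'$ be any pattern with the same $k$ and $L$. The following are equivalent:*

1. *$\kappa(\mathcal S)\prec\kappa(\mathcal S')$.*
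2. *$R_{\mathcal S}(W)\le R_{\mathcal S'}(W)$ for all $n$, $T$ and $W$.*
3. *$R_{\mathcal S}(W)\le R_{\mathcal S'}(W)$ for all pairs of tasks of width $n=k$.*

The proof is in Appendix B.

**Moving the Block.** Every single block has profile $(k)$. An intermediate block is therefore never costlier than a shallow or deep one, whatever the tasks.

**Splitting the Block.** The profile $(k)$ majorizes every other profile. Hence each interior pattern with several runs is never costlier than the hourglass, and is strictly cheaper for some pair of tasks.

**The Cheapest Pattern.** An interior pattern has at most $\min(k,p-1)$ runs. Using that many runs, with lengths differing by at most one, is optimal among interior patterns for all tasks simultaneously. If $k<p$, this isolates every shared layer and is optimal among all $\binom Lk$ patterns.

### 4.3 The Price of Contiguity

**Theorem 3: Sharp Constant.** *Let $C(\theta)=e^\theta(1-\theta)^{1-\theta}$.*

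*(a) For every pattern $\mathcal S$ and all $n$, $T$ and $W$,*

$$H(W)\le C(\theta)\,R_{\mathcal S}(W).\tag{4}$$

*(b) For every rational $\theta\in(0,1)$, the supremum of $H(W)/R_{\mathcal S}(W)$ over all depths, interior patterns with $k/L=\theta$, widths and nonzero task families equals $C(\theta)$.*

*(c) If $\mathcal S$ consists of the first $k$ or the last $k$ layers, then for every $T$ there are $T$ rank-one tasks of width $T$ with $R_{\mathcal S}(W)\ge T^\theta H(W)$.*

The proof is in Appendix C. The function $C$ increases from $1$ to $e$, with $C(\theta)=1+\theta^2/2+O(\theta^3)$ and $C(1/2)=\sqrt{e/2}\approx1.166$. Thus an hourglass chosen without seeing the tasks is within a fixed factor of the best pattern chosen after seeing them. By part (c), a shared trunk has no such guarantee.

## 5 Conclusion

In deep linear networks, splitting an intermediate shared block never increases the representation cost if the ends stay private. Majorization determines which splits are uniformly cheaper, and the saving is limited by the sharp factor $e^\theta(1-\theta)^{1-\theta}$. These results concern global optima and weight norm. They do not establish better generalization, and they do not cover attention or training dynamics. Our extremal examples use growing depth, width and task count, so the best constant for two tasks remains open.

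## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. It reports no experiments.

## APPENDIX

## A DERIVATION OF THE REPRESENTATION COST

**Known Facts.** We use the following published results.

- **(F1)** For each number of summands, $\mathcal K$ is a closed convex cone (Klyachko, 1998; Fulton, 2000). By definition it is invariant under permuting the summands.
- **(F2)** Real invertible matrices with $\lambda(N_j)=a_j$ and $\lambda(N_q\cdots N_1)=x$ exist if and only if $(x;a_1,\dots,a_q)\in\mathcal K$. This is Theorem 4.2 of Alekseev et al. (2001), with the inverse of the product appended as a factor.
- **(F3)** If $(x;a_1,\dots,a_q)\in\mathcal K$, then $x\prec\sum_ja_j$ (Ky Fan). If $q=2$, then also $x-a_1\prec a_2$ (Lidskii).

For (F3) and the other standard majorization facts used below, see Bhatia (1997).

**Lemma 1: Invertible Tasks Suffice.** *Each $R_{\mathcal S}$ is lower semicontinuous. If $F$ is lower semicontinuous, $C>0$, and $F\le CR_{\mathcal S}$ on invertible tasks, then this inequality holds on all tasks.*

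*Proof.* A sequence of networks with bounded cost has a convergent subsequence, which gives the first claim. For the second, add $sI$ to every layer of an optimal network for $W$. For all small $s>0$, the resulting tasks $W^{(s)}$ are invertible. As $s\to0$ they tend to $W$, and the cost of the perturbed network tends to $R_{\mathcal S}(W)$. Hence $F(W)\le\liminf_{s\to0} F(W^{(s)})\le CR_{\mathcal S}(W)$. ∎

**Lemma 2: Merging Layers.** *Let $y$ and $y_j$ be nonincreasing with $y\prec\sum_jy_j$. Let $s_j>0$ and $s=\sum_js_j$. Then*

$$E_s(y)\le\sum_jE_{s_j}(y_j),\tag{5}$$

*and equality forces $y_j=(s_j/s)y$ for every $j$.*

*Proof.* Majorization gives $E_s(y)\le E_s(\sum_jy_j)$. Jensen's inequality with weights $s_j/s$ gives $E_s(\sum_jy_j)\le\sum_jE_{s_j}(y_j)$. The exponential is strictly convex, so equality in the first step forces $y=\sum_jy_j$. Equality in the second forces all $y_j/s_j$ to coincide. ∎

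**Lemma 3: Spectral Reduction.** *For invertible tasks and any pattern $\mathcal S$, Eq. 2 with $\kappa=\kappa(\mathcal S)$ has a feasible point of value at most $R_{\mathcal S}(W)$. If $\mathcal S$ is interior, then $R_{\mathcal S}(W)=V_\kappa(W)$.*

*Proof.* Take an optimal network. All its layers are invertible, and $\|M\|_F^2=E_1(\lambda(M))$ for each layer $M$. Let $a_j$ be $\lambda$ of the product of run $j$. By (F2), (F3) and Lemma 2, this run costs at least $E_{k_j}(a_j)$.

Fix a task $t$. By (F2), there are Hermitian matrices with spectra $a_1,\dots,a_m$ and $\lambda(M_{t,l})$, $l\notin\mathcal S$, whose sum has spectrum $\lambda(W_t)$. Let $z_t$ be the spectrum of the sum of the last $p$ of them. Then the constraint in Eq. 2 holds, and $z_t\prec\sum_{l\notin\mathcal S}\lambda(M_{t,l})$. By Lemma 2, the private layers of task $t$ cost at least $E_p(z_t)$. This proves the first claim.

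Now let $\mathcal S$ be interior, and take any feasible point. For each task, split the Hermitian summand with spectrum $z_t$ into $p$ equal parts. By (F2), there is a product of real matrices, ordered according to $\mathcal S$, with the singular values of $W_t$. It has one factor with $\lambda=a_j$ for each run $j$, and $p$ private factors with $\lambda=z_t/p$.

Write the factor of run $j$ as $U\,\mathrm{diag}(e^{a_j})V^\top$ with $U,V$ orthogonal. Every run has a private neighbor on each side, which absorbs $U$ or $V^\top$ without changing its norm. The remaining diagonal factor does not depend on $t$, and we split it into $k_j$ layers $\mathrm{diag}(e^{a_j/k_j})$. Finally, multiply layers $1$ and $L$ by orthogonal matrices so that the product equals $W_t$. The cost of this network is the objective of Eq. 2. ∎

**Proof of Theorem 1.** Define

$$w_{t,i}=\sigma_i(W_t)^{2/p},\qquad w_i=\sum_tw_{t,i}.\tag{6}$$

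For the upper bound, let $b_i=w_i^{p/L}$. Take every shared layer to be $\mathrm{diag}(\sqrt{b_i})$. Take every private layer of task $t$ to be $\mathrm{diag}\big((w_{t,i}b_i^{-\gamma})^{1/2}\big)$, with entry $0$ when $b_i=0$. The product is $\mathrm{diag}(\sigma_i(W_t))$, and the end layers absorb the singular vectors of $W_t$. Since $w_i=b_i^{1+\gamma}$, the cost is $L\sum_ib_i=H(W)$.

For the lower bound, $H$ is continuous, so Lemma 1 lets us assume that the tasks are invertible. Let $(a,z_1,\dots,z_T)$ be feasible in Eq. 2. By Lidskii's theorem, $E_p(z_t)\ge E_p(\lambda(W_t)-a)$. The weighted AM-GM inequality then bounds the objective below by

$$\sum_i\big(ke^{2a_i/k}+p\,w_ie^{-2a_i/p}\big)\ge L\sum_iw_i^{p/L}.$$

Lemma 3 completes the proof. ∎

**Proof of Corollary 1.** We use the lattice argument of Topkis (1978). Let $y_t=\sigma(Y_t)$. Mirsky's inequality states that $\|W_t-Y_t\|_F\ge\|\sigma(W_t)-y_t\|$, and equality is attained by using the singular vectors of $Y_t$. Hence equality holds at every global minimizer, and the array $s=(\sigma_i(W_t))_{t,i}$ minimizes

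$$\Phi(s)=\sum_{t,i}(s_{t,i}-y_{t,i})^2+\eta L\sum_i\Big(\sum_ts_{t,i}^{2/p}\Big)^{p/L}$$

over nonnegative arrays that are nonincreasing in $i$. This domain is closed under the entrywise minimum $\wedge$ and maximum $\vee$. We have $s\le y$, since otherwise $s\wedge y$ would be strictly better.

For any $s'$ in the domain,

$$\Phi(s\wedge s')+\Phi(s\vee s')\le\Phi(s)+\Phi(s').\tag{7}$$

Indeed, the squared losses contribute equally to both sides. For each $i$, the two inner sums on the left have the same total as those on the right and enclose them. Concavity of $u\mapsto u^{p/L}$ gives Eq. 7.

Let $s'$ be a minimizer for the tasks in $\mathcal A$, extended by zero. On arrays supported in $\mathcal A$, the function $\Phi$ equals the restricted objective plus a constant. Since $\Phi(s\vee s')\ge\Phi(s)$, Eq. 7 shows that $s^\circ=s\wedge s'$ is also a restricted minimizer. Give $W_t^\circ$ the singular values $s_t^\circ$ and the singular vectors of $Y_t$. The claim follows from $s^\circ\le s\le y$. ∎

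## B COMPARISON OF SHARING PATTERNS

**Lemma 4: Averaging Runs.** *If $\kappa\prec\kappa'$, then $V_\kappa\le V_{\kappa'}$.*

*Proof.* Pad both profiles to the same length. An empty run has $a_j=0$ and cost $E_0(0)=0$. There is a doubly stochastic matrix $D$ with $k_j=\sum_lD_{jl}k'_l$. Given a feasible point $(a',z)$ for $\kappa'$, put

$$a_j=\sum_lD_{jl}a'_l.$$

By Birkhoff's theorem, $D$ is a convex combination of permutation matrices. Therefore (F1) shows that $(a,z)$ satisfies every constraint in Eq. 2.

If $k_j=0$, then $D_{jl}=0$ whenever $k'_l>0$, so $a_j=0$ as required. Otherwise,

$$\frac{a_j}{k_j}=\sum_{l:\,k'_l>0}\frac{D_{jl}k'_l}{k_j}\cdot\frac{a'_l}{k'_l}$$

is a convex combination. Jensen's inequality gives $E_{k_j}(a_j)\le\sum_lD_{jl}E_{k'_l}(a'_l)$, which also holds trivially when $k_j=0$. Summing over $j$ proves the claim. ∎

**Proof of Theorem 2.** Write $\kappa=\kappa(\mathcal S)$ and $\kappa'=\kappa(\mathcal S')$. If $\kappa\prec\kappa'$, Lemmas 3 and 4 give $R_{\mathcal S}=V_\kappa\le V_{\kappa'}\le R_{\mathcal S'}$ on invertible tasks. Lemma 1 extends this to all tasks. Thus statement 1 implies statement 2, which implies statement 3.

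Assume statement 3. We use one large task to fix the shared spectra and one small task to detect the profile. Let $n=k$, regard both profiles as vectors in $\mathbb R^n$, and let $\mathbf e_i$ be the standard basis vectors.

*The two tasks.* Build a network with pattern $\mathcal S'$ as follows. All shared layers, and all private layers of task 1, equal $\mathrm{diag}(e,1,\dots,1)$. For task 2, one private layer in each gap between consecutive runs is $\sqrt\varepsilon$ times the cyclic shift of the $n$ coordinates. Its other private layers are $\sqrt\varepsilon I$.

There are at most $n$ runs, so in task 2 different runs stretch different input coordinates. The realized tasks satisfy

$$\lambda(W_1)=L\mathbf e_1,\qquad\lambda(W_2)=\kappa'+\tfrac p2(\log\varepsilon)\mathbf 1,$$

and the network costs $E_L(L\mathbf e_1)+pn\varepsilon$.

By statement 3 and Lemma 3, Eq. 2 for $\kappa$ has a feasible point of at most this value. Write $z_2=\zeta+\frac p2(\log\varepsilon)\mathbf 1$. Subtracting a scalar matrix from the last summand for task 2 gives

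$$(L\mathbf e_1;a_1,\dots,a_m,z_1)\in\mathcal K,\qquad(\kappa';a_1,\dots,a_m,\zeta)\in\mathcal K,\tag{8}$$

$$\Big[\sum_jE_{k_j}(a_j)+E_p(z_1)-E_L(L\mathbf e_1)\Big]+\varepsilon E_p(\zeta)\le pn\varepsilon.\tag{9}$$

*The limit $\varepsilon\to0$.* The bracket in Eq. 9 is nonnegative by (F3) and Lemma 2. Hence it tends to zero, and $E_p(\zeta)\le pn$. In particular, all entries of $a_j$, $z_1$ and $\zeta$ are bounded above. Taking traces in Eq. 8 bounds them below. Pass to a convergent subsequence. Since $\mathcal K$ is closed, the limit satisfies Eq. 8, and its bracket vanishes.

The equality case of Lemma 2 now gives $a_j=k_j\mathbf e_1$. The second trace identity then gives $\sum_i\zeta_i=0$. Together with $E_p(\zeta)\le pn$, strict convexity forces $\zeta=0$.

*Reading off the profile.* By Eq. 8, there are unit vectors $v_j$ such that $X=\sum_jk_jv_jv_j^*$ has spectrum $\kappa'$. We finish with the classical Schur argument. For $r\le m$, let $P$ be an orthogonal projection of rank $r$ whose range contains $v_1,\dots,v_r$. Ky Fan's maximum principle yields

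$$k'_1+\dots+k'_r\ge\mathrm{tr}(PX)\ge k_1+\dots+k_r.$$

Both profiles are nonnegative and sum to $k$, so $\kappa\prec\kappa'$. ∎

## C ANALYSIS OF THE SHARP CONSTANT

We repeatedly use $1+\gamma=1/(1-\theta)$ and $\gamma(1-\theta)=\theta$.

**Lemma 5: A Scalar Bound.** *For $0<\theta<1$ and $v\ge-1$,*

$$(1+\theta v)^{1-1/\theta}\le e^{-v}+\theta v.\tag{10}$$

*Proof.* Denote the left side by $F$. First let $v\ge0$. The tangent bound for the exponential at $\log F$ gives $F-e^{-v}\le F(v+\log F)$. Since $\log(1+\theta v)\ge\theta v/(1+\theta v)$,

$$v+\log F\le v-\frac{(1-\theta)v}{1+\theta v}=\frac{\theta v(1+v)}{1+\theta v}.$$

Thus $F-e^{-v}\le\theta v(1+v)(1+\theta v)^{-1/\theta}\le\theta v$, by Bernoulli's inequality.

Now let $v=-z$ with $0\le z\le1$. Then

$$\log F=(1-\theta)\sum_{j\ge1}\frac{\theta^{j-1}z^j}{j}\le(1-\theta)z+\theta\frac{z^2}{2},$$

so convexity gives $F\le(1-\theta)e^z+\theta e^{z^2/2}$. Since $\sqrt e-\frac32<\frac16$,

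$$e^{z^2/2}\le1+\tfrac{z^2}2+\big(\sqrt e-\tfrac32\big)z^4\le1+\tfrac{z^2}2+\tfrac{z^3}6\le e^z-z.$$

Therefore $F\le e^z-\theta z$. ∎

**Lemma 6: A Carleman-Type Inequality.** *Let $\gamma>0$, $b_1\ge\dots\ge b_n>0$ and $G_r=(b_1\cdots b_r)^{1/r}$. Define $c_1,\dots,c_n$ by $c_1+\dots+c_r=rG_r^{-\gamma}$. Then $c_r>0$ and*

$$\sum_{r=1}^nc_r^{-1/\gamma}\le e\,(1+\gamma)^{-1/\gamma}\sum_{r=1}^nb_r.\tag{11}$$

*Proof.* Put $\theta=\gamma/(1+\gamma)$. For $s\in(0,n]$, define

$$b(s)=b_{\lceil s\rceil},\qquad G(s)=\exp\Big(\frac1s\int_0^s\log b\Big),\qquad v(s)=\log\frac{G(s)}{b(s)}-1.$$

The function $G$ is continuous, piecewise smooth and constant on $(0,1]$, with $G(r)=G_r$. Since $b$ is nonincreasing, $v\ge-1$. Away from the integers, $sG'=-(1+v)G$. Hence

$$(sG)'=-vG,\qquad c(s):=(sG^{-\gamma})'=(1+\gamma)(1+\theta v)G^{-\gamma}>0.$$

In particular, $c_r=\int_{r-1}^rc>0$. Using Lemma 5, $1-1/\theta=-1/\gamma$ and $Ge^{-v}=eb$, we obtain

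$$c(s)^{-1/\gamma}\le(1+\gamma)^{-1/\gamma}G\,(e^{-v}+\theta v)=(1+\gamma)^{-1/\gamma}\big(eb-\theta(sG)'\big).$$

Jensen's inequality gives $c_r^{-1/\gamma}\le\int_{r-1}^rc^{-1/\gamma}$. Summing over $r$,

$$\sum_rc_r^{-1/\gamma}\le(1+\gamma)^{-1/\gamma}\Big(e\sum_rb_r-\theta nG_n\Big),$$

which implies Eq. 11. ∎

Since $G_r^{-\gamma}\le c_r\le rG_r^{-\gamma}$, letting $\gamma\to\infty$ recovers Carleman's inequality $\sum_r G_r\le e\sum_r b_r$.

**Proof of Theorem 3(a).** By Lemma 1, assume that the tasks are invertible. Take an optimal network for $\mathcal S$, and set

$$b_i=\prod_{l\in\mathcal S}\sigma_i(M_l)^{2/k},\qquad\alpha_{t,i}=\prod_{l\notin\mathcal S}\sigma_i(M_{t,l})^{2/p},\qquad B=\sum_ib_i,\qquad A=\sum_{t,i}\alpha_{t,i}.$$

Applying AM-GM across the layers, and then to $A$ and $B$, gives

$$R_{\mathcal S}(W)\ge kB+pA\ge LB^\theta A^{1-\theta}.\tag{12}$$

The sequence $b_i$ is positive and nonincreasing. Let $G_r$ and $c_r$ be as in Lemma 6, and let $w_{t,i}$ and $w_i$ be as in Eq. 6. By (F2) and (F3), $\prod_{i\le r}w_{t,i}\le\prod_{i\le r}b_i^\gamma\alpha_{t,i}$ for every $r$. AM-GM therefore yields

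$$\sum_{i\le r}\frac{\alpha_{t,i}}{w_{t,i}}\ge rG_r^{-\gamma}=\sum_{i\le r}c_i.$$

Multiply by $w_{t,r}-w_{t,r+1}\ge0$, where $w_{t,n+1}=0$, and sum over $r$ and $t$. The sums telescope to

$$A\ge\sum_ic_iw_i.\tag{13}$$

By Hölder's inequality, Eq. 13 and Lemma 6,

$$\begin{aligned}\frac{H(W)}L&=\sum_i(c_iw_i)^{1-\theta}\big(c_i^{-1/\gamma}\big)^\theta\\&\le A^{1-\theta}\big(e(1+\gamma)^{-1/\gamma}B\big)^\theta=C(\theta)\,A^{1-\theta}B^\theta.\end{aligned}$$

Combining this with Eq. 12 proves Eq. 4. ∎

**Proof of Theorem 3(b).** Write $\theta=k_0/(k_0+p_0)$ with integers $k_0\ge1$ and $p_0\ge2$. Given $n$, let $T=n$, $m=n!$, $k=mk_0$ and $p=mp_0$. Since $p\ge m+1$, there is an interior pattern $\mathcal S$ with $m$ runs of length $k_0$.

Set every shared layer to $\mathrm{diag}(i^{-1/2})_{i\le n}$. For task $r$, one private layer in each gap between consecutive runs is $1/r$ times the cyclic shift of the first $r$ coordinates, extended by zero. Its other private layers are $1/r$ times the projection onto these coordinates. Each private layer of task $r$ has squared norm $1/r$. Hence the tasks $W$ realized by this network satisfy

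$$R_{\mathcal S}(W)\le L\sum_{i=1}^n\frac1i.\tag{14}$$

In task $r$, each of the first $r$ input coordinates occupies each position $1,\dots,r$ during exactly $m/r$ runs. Thus $W_r$ has exactly $r$ nonzero singular values, all equal to $r^{-p}(r!)^{-k/(2r)}$. By Eq. 3,

$$H(W)=L\sum_{i=1}^n\Big(\sum_{r=i}^nr^{-2}(r!)^{-\gamma/r}\Big)^{1-\theta}.\tag{15}$$

Fix $\delta\in(0,1)$. By Stirling's formula, there is an $r_0$, independent of $n$, such that $(r!)^{-\gamma/r}\ge(1-\delta)(e/r)^\gamma$ for all $r\ge r_0$. For $r_0\le i\le\delta n$, the inner sum in Eq. 15 is therefore at least

$$(1-\delta)e^\gamma\int_i^ns^{-2-\gamma}\,ds\ge(1-\delta)^2e^\gamma(1-\theta)\,i^{-1-\gamma}.$$

Raised to the power $1-\theta$, this is at least $(1-\delta)^2C(\theta)/i$. With Eq. 14, we obtain

$$\frac{H(W)}{R_{\mathcal S}(W)}\ge(1-\delta)^2C(\theta)\,\frac{\sum_{r_0\le i\le\delta n}1/i}{\sum_{i\le n}1/i}.$$

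The last fraction tends to $1$ as $n\to\infty$. Letting $\delta\to0$ and using part (a) proves the claim. ∎

**Proof of Theorem 3(c).** Let $n=T$ and $W_t=\mathbf e_t\mathbf e_t^\top$, so that $H(W)=LT^{1-\theta}$. By transposition, it suffices to treat $\mathcal S=\{1,\dots,k\}$.

Write $W_t=P_tN$, where $N$ is the product of the shared layers and $P_t$ is the product of the private ones. Let $Q$ have rows $q_t=\mathbf e_t^\top P_t$. Then $QN=I$. By submultiplicativity and AM-GM, the private layers of task $t$ cost at least $p\|q_t\|^{2/p}$. The diagonal of $QQ^\top$ is majorized by its spectrum, and $u\mapsto u^{1/p}$ is concave. Hence

$$\sum_t\|q_t\|^{2/p}\ge\sum_i\sigma_i(Q)^{2/p}=\sum_i\sigma_i(N)^{-2/p}.$$

As in Lemma 3, the shared layers cost at least $E_k(\lambda(N))$. The weighted AM-GM inequality now gives

$$R_{\mathcal S}(W)\ge\sum_{i=1}^T\big(k\,\sigma_i(N)^{2/k}+p\,\sigma_i(N)^{-2/p}\big)\ge LT=T^\theta H(W).\qquad∎$$
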